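# Maintaining the strength decomposition of a dynamic graph

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how to maintain the strength decomposition of an unweighted multigraph, that is, its hierarchy of increasingly strong subgraphs, under edge insertions and deletions. We give a deterministic algorithm that maintains the whole hierarchy, and the strength of every edge, within $1+\varepsilon$. Starting from no edges, its amortized update time is $O(\log^8(m)/\varepsilon^6)$, where $m$ bounds the number of vertices, the number of edges and $1/\varepsilon$. The hierarchy comes with two explicit integral certificates. The first is a family of edge-disjoint forests whose $j$-th member spans every edge of strength at least $(1+\varepsilon)j$. The second is a partition into forests in which an edge of strength $s$ lies in one of the first $\lceil(1+\varepsilon)s\rceil$.

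**Key-words:** strength of a graph, principal partition, dynamic algorithm, tree packing, arboricity, community detection.

## 1 Introduction

This paper is about the way strength is distributed inside a graph that changes. The graph $G=(V,E)$ has $n$ vertices. It is unweighted and loopless, and may have multiple edges. We write $G(U)$ for the subgraph induced by $U\subseteq V$, $E(U)$ for its edge set, and $\delta P$ for the set of edges joining different parts of a partition $P$ of $V$. The *strength* of Cunningham [9] and the fractional *arboricity* are

$$\sigma(G)=\min_{|P|\ge2}\frac{|\delta P|}{|P|-1},\qquad \alpha(G)=\max_{|U|\ge 2}\frac{|E(U)|}{|U|-1}.$$

**Theorem 1 ([22, 14, 15])** *The largest number of edge-disjoint spanning trees of $G$ is $\lfloor\sigma(G)\rfloor$. The smallest number of forests that partition $E$ is $\lceil\alpha(G)\rceil$.*

For community detection, one of the motivations of Galtier [12], these two numbers are not enough. The parts of an optimal partition are at least as strong as $G$ [12, Fact 6], so splitting them recursively gives nested communities of increasing strength. This *strength decomposition* [21] is also known as the cut hierarchy [5], and corresponds to the principal partition of the graphic matroid [11]. It is encoded by the strengths of the edges,

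$$s(e)=\max\{\sigma(G(U)) : e\in E(U)\},$$

which are the inverses of the ideal loads of Thorup [19].

The static problem is well understood. Galtier [12] approximates $\sigma(G)$ in near-linear time, with no factor $\sigma(G)$ in the complexity. Cen et al. [5] compute the exact decomposition in time $nm^{1+o(1)}$, and Chandrasekaran and Sagar [6] in randomized almost-linear time.

For dynamic graphs, Thorup and Karger [20] and Thorup [19] maintain greedy packings of overlapping trees. These approximate the ideal loads at a cost polynomial in the strengths concerned, which can be reduced by random sampling. De Vos and Christiansen [23] approximate $\alpha(G)$ deterministically in amortized time $O(\alpha\log^6(m)/\varepsilon^4)$, and remove the factor $\alpha$ for simple graphs or by randomization. The deterministic bounds for matroids in [24, 1] also have such a factor. Regarding explicit solutions, an optimal partition into forests can be maintained in time $\tilde O(m)$ [2], one with $\lceil\alpha\rceil+2$ forests in time polynomial in $\alpha$ and $\log n$ [8], and one with $O(\alpha)$ forests in polylogarithmic time [7].

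Our main result, Theorem 4, maintains the entire decomposition within $1+\varepsilon$, deterministically and in amortized time $O(\log^8(m)/\varepsilon^6)$. Each reported community is strong by its own edges, and each sufficiently stronger subgraph lies in one community. Both halves of Theorem 1 are realized approximately and at all scales at once: one family of disjoint forests packs spanning trees in all the communities, and a second family covers the edges. We know of no earlier publication that maintains such a hierarchy, or either family, in polylogarithmic time, even with randomization.

The proof rests on two ideas. The algorithm of [12] avoids the factor $\sigma(G)$ by a dichotomy on a chain of forests, each of which dominates the next. A deletion, however, may have to be repaired along the whole chain. We place the forests on a binary tree instead, and ask that neighbours dominate each other up to one unit of a label. This gives a packing algorithm and a covering algorithm. Their guarantees are only global, and a small community can go unnoticed inside a large graph. The second idea is to run them against each other on every layer of the hierarchy. Each failure moves a set of edges to an adjacent layer, and one potential pays for all the moves.

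Several ingredients are borrowed. Labels, and the choice of a level set that grows slowly, come from push-relabel methods for matroids [10, 16]. Tolerating passive elements until they form a fixed fraction of a range of levels is an idea from dynamic set cover [4]. The functions in our potential are those that define the principal partition [11].

Section 2 collects facts on ranks and minors. Sections 3 and 4 give the packing and covering algorithms, and can be read in either order. Section 5 combines them.

## 2 Some basic facts

For a set $B$ of edges on $V$, let $r(B)$ be $n$ minus the number of components of $(V,B)$. We say that $B$ *spans* an edge if it connects its ends. Put $r_K(B)=r(K\cup B)-r(K)$. By submodularity, $r_K(B)$ does not increase when $K$ grows. A set $F\subseteq X$ is a *forest of $X/K$* if $r_K(F)=|F|$. It is a *base of $X/K$* if moreover $|F|=r_K(X)$.

### 2.1 Layers of a graph

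Give each edge a *level* in $\{0,\dots,L\}$. Let $E_i$ be the set of edges of level $i$, and $A_i$ the set of edges of level at least $i$. *Layer* $i$ is the minor $E_i/A_{i+1}$, with rank function $r_i=r_{A_{i+1}}$.

**Fact 1** *For $B\subseteq E$ we have $r(B)\ge\sum_i r_i(B\cap E_i)$, with equality if $B=A_l$.*

PROOF. Write $r(B)=\sum_i r_{B\cap A_{i+1}}(B\cap E_i)$ and use submodularity. □

In particular, a union of forests, one from each layer, is a forest of $G$. A union of bases of the layers $l,\dots,L$ is a spanning forest of $A_l$.

**Definition 1** *Layer $i$ lies between $a$ and $b$ if, for all $Q\subseteq E_i$,*

$$a\,\big(r_i(E_i)-r_i(E_i-Q)\big)\le|Q|\le b\,r_i(Q).$$

**Fact 2** *Suppose that a layer has $k$ bases using each edge at most $q$ times, and $k'$ forests using each edge exactly $q$ times. Then it lies between $k/q$ and $k'/q$.*

PROOF. A base has at least $r_i(E_i)-r_i(E_i-Q)$ edges in $Q$, and a forest has at most $r_i(Q)$. □

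**Fact 3** *Suppose that each layer $i$ lies between $a_i$ and $b_i$, where both sequences are positive and nondecreasing. Then every component of $(V,A_i)$ with at least two vertices induces a subgraph of strength at least $a_i$. Moreover $a_i\le s(e)\le b_i$ for all $e\in E_i$.*

PROOF. For $Q\subseteq A_i$, Fact 1 gives

$$r(A_i)-r(A_i-Q)\le\sum_{l\ge i}\big(r_l(E_l)-r_l(E_l-Q)\big)\le|Q|/a_i .$$

If $Q$ consists of the edges of $A_i$ crossing a partition $P$ of one component, the left side is at least $|P|-1$. This proves the first claim, and hence $s(e)\ge a_i$.

Now let $U$ achieve $s(e)$, and put $B=E(U)$ and $Q=B-A_{i+1}$. The set $Q$ contains $e$. The definition of strength, submodularity, and Fact 1 applied to $Q\cup A_{i+1}$ give in turn

$$\frac{|Q|}{s(e)}\ge r(B)-r(B\cap A_{i+1})\ge r_{A_{i+1}}(Q)\ge\sum_{l\le i}r_l(Q\cap E_l)\ge\frac{|Q|}{b_i}.\qquad\square$$

### 2.2 Minors that change

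We measure a change of the contracted set by $d(K,K')=r_K(K')+r_{K'}(K)$. For nested sets this is the difference of the ranks.

**Fact 4** *The function $d$ satisfies the triangle inequality. If $r_K(F)=|F|$, then $r_{K\cup K'}(F)\ge|F|-r_K(K')$.*

PROOF. We have $r_K(K'')\le r_K(K')+r_{K\cup K'}(K'')\le r_K(K')+r_{K'}(K'')$. This gives the first claim. Its first inequality, with $K''=F$, gives the second. □

**Definition 2** *Fix integers $k\ge1$, $q\ge3$ and $M\ge\max(n,k,q)$. A session is a sequence of calls. Each call presents a set $X$ of at most $M$ edges on $V$, called elements, and $k$ forests $K_1,\dots,K_k$ on $V$ that all have the same components. These sets are initially empty, and are given by their differences from the previous call.*

When only the components matter, we write $K$ for any of the $K_j$. Their edges are regarded as distinct from the elements. We allow $k$ different forests because an edge replacement in one shared forest would have to be processed $k$ times.

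Let $w$ be the total number of edge changes in $K_1,\dots,K_k$ during the session. Let

$$N=(\text{number of insertions and deletions in }X)+k\sum d(K,K'),$$

where the sum is over the calls, and $K,K'$ are the previous and the new contracted set. An edge replacement that preserves components counts in $w$ but not in $N$.

The *index tree* has nodes $0,\dots,k$, and each $j\ge1$ is adjacent to $\lfloor j/2\rfloor$. Its degrees are at most 3, node 0 is a leaf, and its diameter is at most $D=2\lfloor\log_2k\rfloor+1$. Let $R$ be the least integer with $(1+1/q)^R>2M$, and set

$$H=(R+1)D=O(q\log^2M),\qquad \beta=\frac{q+1}{q-1}.$$

We use two deterministic data structures. Dynamic trees [18] support links, cuts, weight changes, connectivity tests and the search for an extreme weight on a path in time $O(\log M)$. A minimum spanning forest of an initially empty graph can be maintained under insertions and deletions in amortized time $O(\log^4M)$ [13]; only the lightest of several parallel edges needs to be presented to it. Vertices and forests are allocated when first used.

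## 3 A dynamic packing

We first give an algorithm that packs $k$ bases, or finds a set whose removal lowers the rank cheaply.

**Theorem 2** *There is a deterministic algorithm that ends each call of a session either with $k$ disjoint bases $F_1,\dots,F_k$ of $X/K$, or with a nonempty set $Q\subseteq X$ such that*

$$|Q|\le\beta k\,\big(r_K(X)-r_K(X-Q)\big).\tag{1}$$

*The sets $F_j$ undergo $O(Nq^2\log^2M)$ changes in all. The total time is $O(Nq^2\log^6M+w\log^4M)$, plus $O(q\log^2M)$ per call and $O(\log M)$ per element of a returned set.*

The algorithm keeps a partition $X=F_0\cup F_1\cup\dots\cup F_k$, in which $F_0$ is a reserve, and labels $\ell(e)\in\{0,\dots,H\}$. Superscripts select labels, as in $X^{\ge t}$. For $e\in F_i$ and $j\ge1$, the *cost* of $e$ for $j$ is

$$c_j(e)=\ell(e)+\operatorname{dist}(i,j),$$

with distances taken in the index tree. There are two operations.

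- An element $e\in F_i$ is *pushable* to a neighbour $j\ge1$ of $i$ if $\ell(e)<H$ and $K\cup F_j$ does not span $e$. A **push** takes a pushable element of smallest label, moves it to such an $F_j$, and adds 1 to its label.
- A **shift** at $t\ge1$ is possible if $|F_0^{\ge t}|>|X^{\ge t}|/q$. It subtracts 1 from every label that is at least $t$.

A call with new contracted set $K'$ is handled as follows.

**Step 1:** For each $j\ge1$, scan $F_j$ by increasing label. Keep an element if it is not spanned by $K\cup K'$ and the elements already kept. Send the others to $F_0$ with label $H$. Then replace $K$ by $K'$.

**Step 2:** Remove the deleted elements. Put the inserted ones in $F_0$ with label $H$.

**Step 3:** Perform pushes and shifts until none is possible.

**Step 4:** If $X^{\ge RD}=\emptyset$, report success. Otherwise find $t\in\{0,D,\dots,(R-1)D\}$ with $|X^{\ge t}|\le(1+1/q)|X^{\ge t+D}|$, and return $Q=X^{\ge t}$.

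The invariant of the algorithm is:

**(I)** For $j\ge1$, no $f\in F_j$ is spanned by $S_j(f)=K\cup(F_j-f)\cup\{e\in X:c_j(e)<\ell(f)\}$.

It implies that $F_1,\dots,F_k$ are forests of $X/K$. The next lemma shows that, although a forest looks only at its neighbours, it misses no cheap element.

**Lemma 1** *Assume (I). Let $t$ be the smallest label of a pushable element, or $t=H$ if there is none. If $c=c_j(e)\le t$, then $K\cup F_j^{\le c}$ spans $e$.*

PROOF. Let $e\in F_i$. We use induction on $\operatorname{dist}(i,j)$, the case $i=j$ being clear. Let $j'$ be the neighbour of $j$ towards $i$. Then $K\cup F_{j'}^{\le c-1}$ spans $e$. This is trivial if $j'=i$. Otherwise $j'\ge1$, and it is the induction hypothesis.

Take $g\in F_{j'}^{\le c-1}$. Its label is less than $t$, so it is not pushable, and $K\cup F_j$ spans it. Suppose the cycle of $g$ in $K_j\cup F_j$ contained some $f\in F_j$ with $\ell(f)>c$. Since $c_j(g)\le c$, the set $S_j(f)$ would span $f$, against (I). So $K\cup F_j^{\le c}$ spans every such $g$, and therefore spans $e$. □

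**Lemma 2** *The algorithm preserves (I).*

PROOF. *Step 1.* No push was possible at the end of the previous call, so Lemma 1 applies with $t=H$. Let $f$ be kept in $F_j$, and let $c_j(e)<\ell(f)$ after the step. Then $e$ was not sent to the reserve, and its cost is unchanged. Hence it is spanned by $K$ and the old $F_j^{<\ell(f)}$. By the order of the scan, it is spanned by $K\cup K'$ and the new $F_j^{<\ell(f)}$. So $K\cup K'\cup(F_j-f)$ spans the new $S_j(f)$, and it does not span $f$.

*Step 2.* No set $S_j(f)$ grows, because inserted elements have cost greater than $H$.

*Shift.* A shift preserves the weak order of the labels and does not enlarge their differences. So if $\ell(f)-\ell(e)>\operatorname{dist}(i,j)$ holds afterwards, it held before. Again no set $S_j(f)$ grows.

*Push.* Let $e$, of label $t$, move to $F_j$. Its label rises by 1 and its distances fall by at most 1, so none of its costs decreases. Hence only $F_j$ has to be checked, and $F_j+e$ is a forest of $X/K$. Consider $f\in F_j+e$. If $\ell(f)>t+1$, then $S_j(f)$ already contained $e$ and is unchanged. If $\ell(f)\le t+1$, then by Lemma 1 every element of cost less than $\ell(f)$ is spanned by $K\cup F_j^{<\ell(f)}$. So $S_j(f)$ is spanned by $K\cup(F_j+e-f)$, which does not span $f$. □

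**Lemma 3** *Pushes and shifts change at most $2qHN$ labels in a session.*

PROOF. Consider

$$\Phi=\sum_{e\in X}\big(H-\ell(e)\big)+2q\sum_{e\in F_0}\ell(e)\ \ge 0 .$$

A push lowers $\Phi$ by at least 1. A shift at $t$ lowers it by $2q|F_0^{\ge t}|-|X^{\ge t}|\ge|X^{\ge t}|$. Deletions do not raise it. An element entering the reserve raises it by at most $2qH$. By Fact 4, Step 1 sends at most $r_K(K')$ elements of each forest to the reserve. So there are at most $N$ entries. □

PROOF. **[Theorem 2].** Step 3 ends by Lemma 3, and Lemma 1 then applies with $t=H$. If $X^{\ge RD}=\emptyset$, all costs are below $H$, so $F_1,\dots,F_k$ are bases.

Otherwise the index $t$ of Step 4 exists, since $|X|<(1+1/q)^R$. Put $\rho=r_K(X)-r_K(X^{<t})$. For each $j\ge1$, the set $K\cup F_j^{<t+D}$ spans $X^{<t}$, so

$$|F_j^{\ge t+D}|=r_K(F_j)-r_K(F_j^{<t+D})\le\rho .$$

No shift is possible at $t+D$, hence $(1-1/q)|X^{\ge t+D}|\le k\rho$. With the choice of $t$, this gives (1).

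It remains to implement the algorithm. We store each $K_j\cup F_j$ in dynamic trees. Step 1 amounts to a minimum spanning forest computation in which $K'_j$ comes first, then $K_j-K'_j$, then $F_j$ by increasing label. We insert the edges of $K'_j-K_j$ one at a time. Whenever a cycle appears, we drop its last edge in this order. At the end we cut what remains of $K_j-K'_j$. This costs $O(\log M)$ per change of $K_j$, and forests with $K'_j=K_j$ are not touched.

To find pushes, we keep for each $j\ge1$ a minimum spanning forest of an auxiliary graph. This graph contains $K_j\cup F_j$ with weight $-1$, and the elements of label below $H$ at the neighbours of $j$, weighted by their labels. The lightest nonnegative edge of that spanning forest is an element of smallest label among those pushable to $j$. A heap holds the nonnegative edges of all these spanning forests. An element occurs in at most four auxiliary graphs, so each change costs $O(\log^4M)$ amortized time.

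Finally, balanced trees with partial sums give the sets $X^{\ge t}$ and their sizes, and detect a positive value of $q|F_0^{\ge t}|-|X^{\ge t}|$, at cost $O(\log M)$ per operation. The bounds now follow from Lemma 3. □

## 4 A dynamic covering

The counterpart of Theorem 2 covers $X$ by $k$ forests, or finds a dense set.

**Theorem 3** *There is a deterministic algorithm that ends each call of a session either with a partition of $X$ into $k$ forests of $X/K$, or with a nonempty set $Z\subseteq X$ such that*

$$|Z|\ge k\,r_K(Z)/\beta.\tag{2}$$

*The total time is $O(Nq^2\log^4M+w\log M)$, plus $O(q\log^2M)$ per call and $O(\log M)$ per element of a returned set.*

Only the nodes $1,\dots,k$ of the index tree are used. The algorithm keeps disjoint sets $F_1,\dots,F_k$ with $r_K(F_j)=|F_j|$. Their members are elements of $X$ or *ghosts*, which are edges that have disappeared but still hold their place. Each member has a *height* $h\in\{1,\dots,H\}$, and superscripts now select heights. The other elements of $X$ are *waiting* and have height 0. To *drop* a member is to make it wait if it is in $X$, and to discard it if it is a ghost. Put $Y=F_1\cup\dots\cup F_k$.

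Let $b_j(e)$ be the largest $t\in\{1,\dots,H\}$ such that $K\cup F_j^{\ge t}$ spans $e$, or 0 if there is none. A call is handled as follows.

**Step 1:** For each $j$, add the edges of $K_j-K'_j$ to $F_j$ as ghosts of height $H$. Scan $F_j$ by decreasing height, and drop each member that is spanned by $K'$ and the members already kept. Then replace $K$ by $K'$.

**Step 2:** A deleted element becomes a ghost if it is in $Y$, and is discarded otherwise. Inserted elements wait.

**Step 3:** While, for some $t\ge1$, more than $|Y^{\ge t}|/q$ members of $Y^{\ge t}$ are ghosts, perform a **shift**: subtract 1 from the heights in $Y^{\ge t}$, and drop the members that reach 0.

**Step 4:** If no element waits, report success. Otherwise take a waiting element $e$. Starting from node 1, move to a neighbour with a smaller value of $b_j(e)$ as long as there is one. Let $j$ be the last node and $b=b_j(e)$.

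**Step 5:** If $b<H$, **place** $e$ in $F_j$ with height $b+1$. When $b\ge1$, this closes a cycle in $K_j\cup F_j$, from which we drop a member of height $b$. Go to Step 3.

**Step 6:** If $b=H$ and $K$ spans $e$, return $Z=\{e\}$. If $b=H$ and $K$ does not span $e$, find $t\in\{D,2D,\dots,RD\}$ with $|Y^{\ge t}|\le(1+1/q)|Y^{\ge t+D}|$, and return $Z=X\cap Y^{\ge t+D}$.

In Step 5, the definition of $b$ shows that the least height on the cycle is exactly $b$.

**Lemma 4** *After every step, for adjacent nodes $j,j'$ and $1\le t<H$, the set $K\cup F_{j'}^{\ge t}$ spans $F_j^{\ge t+1}$.*

PROOF. After Step 1, the set $K'\cup F_{j'}^{\ge t}$ spans both the old $K$ and the old $F_{j'}^{\ge t}$. So it spans the new ghosts, and everything it had to span before. Step 2 changes no forest.

A shift preserves the weak order of the heights and does not enlarge their differences. A member of new height $h\ge2$ is therefore still spanned, at each neighbour, by $K$ and members of new height at least $h-1$. These have not been dropped.

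Consider a placement in $F_j$. For $t\le b$, the cycle lies in $K_j\cup F_j^{\ge t}+e$, so the components of $K\cup F_j^{\ge t}$ do not change. For $t>b$, the set $F_j^{\ge t}$ loses no member. Finally, the condition holds for $e$ itself, because $b_{j'}(e)\ge b$ at every neighbour $j'$. □

**Lemma 5** *The number of placements, plus the number of heights changed by shifts, is at most $2qHN$.*

PROOF. Consider

$$\Phi=\sum_{e\in X}\big(H-h(e)\big)+2q\sum_{g\text{ ghost}}h(g)\ \ge0 .$$

A placement lowers $\Phi$ by at least $(b+1)-b=1$. A shift at $t$ lowers it by at least $|Y^{\ge t}|$. An insertion or a deletion raises it by at most $2qH$.

In Step 1, let $F$ be the old $F_j$. The scan keeps $r_{K'}(K)+r_{K\cup K'}(F)$ members, of which at most $r_{K'}(K)$ are new ghosts. By Fact 4, it drops at most $r_K(K')$ members of $F$. So $\Phi$ rises by at most $2qH\,d(K,K')$ for each $j$. □

PROOF. **[Theorem 3].** On success, the sets $F_j\cap X$ form the required partition. If $K$ spans $e$, then $Z=\{e\}$ satisfies (2).

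In the other case of Step 6, the set $Y^{\ge H}$ is nonempty. No shift is possible, so $|Y^{\ge D}|\le M/(1-1/q)\le2M$. Hence the index $t$ exists. Applying Lemma 4 along the index tree, every $K\cup F_j^{\ge t}$ spans $Y^{\ge t+D}$, and so $|F_j^{\ge t}|\ge r_K(Z)$. Therefore

$$|Z|\ge(1-1/q)\,|Y^{\ge t+D}|\ge|Y^{\ge t}|/\beta\ge k\,r_K(Z)/\beta ,$$

and the first inequality shows that $Z\ne\emptyset$.

We store each $K_j\cup F_j$ in dynamic trees, giving infinite height to $K_j$. For Step 1, we lower the edges of $K_j-K'_j$ to height $H$ and insert those of $K'_j-K_j$ one at a time, dropping a lowest edge of each cycle. A value $b_j(e)$ costs one path query. The walk of Step 4 never repeats a node, so it has length at most $D$ and costs $O(\log^2M)$. Shifts are detected and listed with balanced trees. Lemma 5 gives the total time. □

## 5 A dynamic decomposition

We can now prove the main result. Let $m\ge n\ge2$ bound the number of edges at all times, and let $1/m\le\varepsilon\le1$. Set

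$$q=\lceil30/\varepsilon\rceil,\qquad\beta=\frac{q+1}{q-1},\qquad\theta_i=\beta^i,\qquad L=\lceil\log_\beta m\rceil=O(q\log m).$$

Since $7\ln\beta\le14/(q-1)\le\varepsilon/2$, we have $\beta^7\le1+\varepsilon\le2$.

**Theorem 4** *Let $G$ be an unweighted multigraph that starts with no edges and undergoes edge insertions and deletions. A deterministic algorithm of amortized update time $O(\log^8(m)/\varepsilon^6)$ explicitly maintains a level in $\{0,\dots,L\}$ for each edge, edge-disjoint forests $T_1,T_2,\dots$, and a partition of $E$ into forests $C_1,C_2,\dots$. Let $\Pi_i$ be the partition of $V$ into the components of the edges of level at least $i$. After every update:*

*(i) Each edge $e$ of level $i$ satisfies $\theta_i/(1+\varepsilon)\le s(e)\le(1+\varepsilon)\theta_i$.*

*(ii) Each part of $\Pi_i$ with at least two vertices induces a subgraph of strength at least $\theta_i/(1+\varepsilon)$. Each set $U$ with $\sigma(G(U))\ge(1+\varepsilon)\theta_i$ lies in one part of $\Pi_i$.*

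*(iii) If $j\le\theta_i/(1+\varepsilon)$, then $T_j$ contains a spanning tree of every part of $\Pi_i$. For every $j$, the forest $T_j$ spans all edges with $s(e)\ge(1+\varepsilon)j$.*

*(iv) Each edge $e$ lies in a forest $C_j$ with $j\le\lceil(1+\varepsilon)s(e)\rceil$.*

*The amortized number of level changes per update is $O(\log(m)/\varepsilon^2)$. Whether two vertices lie in the same part of $\Pi_i$ can be tested in time $O(\log m)$.*

For each level $i$ we run four sessions, with $M=2qm$ and with $A_{i+1}$ contracted.

| Session | Algorithm | Elements $X$ | Number $k$ of forests |
|---|---|---|---|
| (a) | Theorem 2 | $q$ copies of each edge of $E_i$ | $k_i^-=\lfloor q\theta_i/\beta^2\rfloor$ |
| (b) | Theorem 3 | $q$ copies of each edge of $E_i$ | $k_i^+=\lceil q\theta_i\beta^3\rceil$ |
| (c) | Theorem 2 | $E_i$ | $\lfloor\theta_i/\beta^2\rfloor$ (omitted if 0) |
| (d) | Theorem 3 | $E_i$ | $\lceil\theta_i\beta^3\rceil$ |

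Sessions (a) and (b) make the levels accurate. Sessions (c) and (d) give the forests $T_j$ and $C_j$. Since $q(\beta-1)\ge2\ge\beta^3$, we have

$$k_i^-\ge q\theta_i/\beta^3,\qquad k_i^+\le q\theta_i\beta^4.\tag{3}$$

Let $B_{l,j}$ be the $j$-th forest of session (a) at level $l$, with copies identified with their edges. The sessions of level $i$ receive the forests

$$K_j=\bigcup_{l>i}B_{l,\lceil j/2\rceil}.\tag{4}$$

These are defined, because (3) gives $j\le k_i^+\le\beta^6k_l^-\le2k_l^-$ for $l>i$. Changes in the input of a session are buffered until its next call. An update is handled as follows.

**Step 1:** Insert the new edge at level 0, or remove the deleted edge. Set $i:=L$.

**Step 2:** While $i\ge0$, call the sessions of level $i$ in turn, stopping at the first one that returns a set.

- If all succeed, set $i:=i-1$.
- If (a) or (c) returns a set, let $Q$ consist of the edges *all* of whose copies are in that set. Move $Q$ to level $i-1$, and leave $i$ unchanged.
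- If (b) or (d) returns a set, let $Z$ consist of the edges having *some* copy in that set. Move $Z$ to level $i+1$, and set $i:=i+1$.

In sessions (c) and (d), each edge is its own only copy.

**Lemma 6** *Whenever level $i$ is visited, all sessions of every level $l>i$ have succeeded in their last call, and layer $l$ has not changed since. In particular, the sets (4) are spanning forests of $A_{i+1}$.*

PROOF. There is nothing to prove for $i=L$, and $i$ decreases only after success. A downward move changes only $A_i$, hence only the layers $i$ and $i-1$. An upward move changes only $A_{i+1}$, hence only the layers $i$ and $i+1$, and the next visit is to level $i+1$. The last claim follows from Fact 1. □

Define the *size* of an addition to $A_i$, or of a removal from it, as the number of edges concerned plus $\theta_i$ times the absolute change in $r(A_i)$. Put

$$f_i(A)=|A|-\theta_i\,r(A).$$

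**Lemma 7** *Every move is nonempty and stays within the levels $0,\dots,L$. A move that changes $A_l$ increases $f_l(A_l)$ by at least $1/q$ times its size.*

PROOF. We use the fact that $x\ge\beta y$ implies $x-y\ge(x+y)/q$.

For a downward move from level $i$, let $\rho=r(A_i)-r(A_i-Q)$. An edge keeps a copy outside the returned set exactly when it is not in $Q$. So $\rho$ is the rank difference in (1), which is positive. By (1) and the choice of $k$, we get $\theta_i\rho\ge\beta|Q|$. Since $|Q|\ge\rho\ge1$, this forces $i\ge1$. The gain in $f_i(A_i)$ is $\theta_i\rho-|Q|$, and the size is $\theta_i\rho+|Q|$.

For an upward move, let $\rho=r_i(Z)$. By (2) we get $|Z|\ge\beta\theta_{i+1}\rho$. If $i=L$, then $\rho\ge1$ because $G$ has no loops, and $|Z|>m$, which is impossible. The gain in $f_{i+1}(A_{i+1})$ is $|Z|-\theta_{i+1}\rho$, and the size is $|Z|+\theta_{i+1}\rho$. □

**Lemma 8** *During the first $u$ updates, the total size $W$ of all changes of $A_1,\dots,A_L$ is at most $2qLu$.*

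PROOF. The potential

$$\Psi=\sum_{i=1}^L\Big(\max_{A\subseteq E}f_i(A)-f_i(A_i)\Big)$$

is nonnegative and initially 0. We bound the growth of $\Psi+W/q$. By Lemma 7, moves do not increase it.

An insertion raises each maximum by at most 1, and changes no $A_i$ with $i\ge1$. A deletion raises no maximum. Suppose it removes an edge from $A_i$ and lowers $r(A_i)$ by $\rho\in\{0,1\}$. Then it adds at most $1-\theta_i\rho$ to the $i$-th term of $\Psi$, and $1+\theta_i\rho$ to $W$. So each update increases $\Psi+W/q$ by at most $2L$. □

PROOF. **[Theorem 4].** By Lemmas 7 and 8, Step 2 ends, and at most $W=O(u\log(m)/\varepsilon^2)$ level changes occur. When it ends, all sessions have succeeded on the current layers. By Fact 2 and (3),

$$\text{layer }i\text{ lies between }\theta_i/\beta^3\text{ and }\theta_i\beta^4.\tag{5}$$

Fact 3 then gives (i) and the first half of (ii). If $\sigma(G(U))\ge(1+\varepsilon)\theta_i$, then $G(U)$ is connected, and by (i) all its edges have level at least $i$. This gives the second half.

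Let $T_j$ be the union of the $j$-th bases of the sessions (c), over the levels $i$ with $\theta_i/\beta^2\ge j$. By Fact 1 it is a forest, and it contains a spanning forest of $A_i$ for each such $i$. This gives the first claim of (iii). If $e$ has level $i$ and $s(e)\ge(1+\varepsilon)j$, then (5) and Fact 3 give $\theta_i/\beta^2\ge s(e)/\beta^6\ge j$. This gives the second claim.

Let $C_j$ be the union of the $j$-th forests of the sessions (d), without their ghosts. It is a forest by Fact 1. An edge of level $i$ has index at most $\lceil\theta_i\beta^3\rceil\le\lceil\beta^6s(e)\rceil$, which proves (iv).

We turn to the time. The set $E_i$ changes only when $A_i$ or $A_{i+1}$ does, and a session of level $i$ has $k=O(q\theta_{i+1})$. By the triangle inequality of Fact 4, its sum $\sum d(K,K')$ is at most the total variation of $r(A_{i+1})$. Summing over all sessions,

$$\sum N=O\big(q(W+u)\big)=O(uq^3\log m).$$

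This bound depends on the forests (4) only through their components, so the costs do not multiply from one level to the next.

By Theorem 2, the forests $B_{l,j}$ undergo $O(uq^5\log^3m)$ changes. Each of these changes concerns at most two forests (4) in each of $O(L)$ sessions. Hence

$$\sum w=O(uq^6\log^4m).$$

Step 2 makes at most $(L+1)u+2W$ visits. By (1) and the definition of $Z$, the returned sets have $O(qW)$ elements in all. Theorems 2 and 3 now give a total time of $O(uq^6\log^8m)$. Within this bound we also store each spanning forest $\bigcup_{l\ge i}B_{l,1}$ of $A_i$ in dynamic trees, which answers the tests on $\Pi_i$. □

Since $\sigma(G)\le s(e)\le\alpha(G)$ for every edge, we obtain a dynamic form of Theorem 1.

**Corollary 1** *In Theorem 4, the first $\lfloor\sigma(G)/(1+\varepsilon)\rfloor$ forests $T_j$ are edge-disjoint spanning trees of $G$, and at most $\lceil(1+\varepsilon)\alpha(G)\rceil$ forests $C_j$ are nonempty.*

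The hierarchy also measures the resistance of the network to attacks of every size. Let $\lambda_k$ be the least number of edges whose removal leaves at least $k$ components. The upper bound in the next proof is the rounding argument of Barahona [3] and of Ravi and Sinha [17].

**Corollary 2** *Whenever $G$ is connected, the algorithm of Theorem 4 can answer a query $k\in\{2,\dots,n\}$ with a number between $\lambda_k$ and $2(1+\varepsilon)\lambda_k$, in time $O(\log(m)/\varepsilon)$.*

PROOF. Put $n_i=r_i(E_i)=|B_{i,1}|$. Write $k-1=n_0+\dots+n_{i-1}+t$ with $1\le t\le n_i$, and let $S=\sum_{l<i}\theta_ln_l+\theta_it$.

Suppose that removing $Q$ leaves at least $k$ components. The numbers $\rho_l=r_l(E_l)-r_l(E_l-Q)$ satisfy $\rho_l\le n_l$, and their sum is at least $k-1$ by Fact 1. So (5) gives $|Q|\ge\sum_l\theta_l\rho_l/\beta^3\ge S/\beta^3$.

Conversely, (5) gives $|E_l|\le\beta^4\theta_ln_l$. Remove $E_0,\dots,E_{i-1}$, which leaves $k-t$ components. In the contracted graph $E_i/A_{i+1}$, set aside one vertex of each component. The other $n_i$ vertices have total degree at most $2\beta^4\theta_in_i$. Isolating the $t$ of smallest degree removes at most $2\beta^4\theta_it$ edges and creates at least $t$ more components. Hence $\lambda_k\le2\beta^4S\le2\beta^7\lambda_k$, and we return $2\beta^4S$. □

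Integer weights can be represented by parallel edges, at the price of one update per unit of weight. Arbitrary weight changes are not compatible with explicit levels and polylogarithmic time. Indeed, if two vertices are joined by $p$ unit edges, then inserting or deleting a parallel edge of weight $4p$ forces all $p$ levels to change. We leave open whether the update time can be made worst-case, and whether a single family of forests satisfying both (iii) and (iv) can be maintained as fast.
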